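# On necessary and sufficient conditions for rates in entropic and Fisher information limit theorems for i.i.d. sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p,q$ be densities on $\mathbb R^d$, with $D(q\|p)<\infty$, whose $n$-fold convolutions merge in total variation. Whatever the target $p$, we show that the relative entropy between these convolutions decays at a given, at most polynomial, rate if and only if an explicit functional of one score function does. This score is linear in $q-p$. We prove a corresponding criterion for the generalized Fisher information when $p$ is stable with regular power tails in all directions and some convolution power of $q$ has finite Fisher information. For the Gaussian target and standardized summands we characterize every rate $n^{-\beta}$. In particular either distance, once finite, is $O(1/n)$ exactly when $\mathrm P(|X|>t)=O(t^{-4}\log t)$.

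## 1. Foreword

Extending a Gaussian inequality of Shimizu [18], Ley and Swan [16] used Stein operators to bound $\int|p-q|$ and $\sup|p-q|$, for a general target $p$, in terms of the *generalized Fisher information distance*
$$\mathcal J(p,q)=\int\Big|\frac{\nabla p}{p}-\frac{\nabla q}{q}\Big|^2q .$$
To obtain a limit theorem from such a bound, one must know how fast the information distance tends to zero. This note addresses that question for sums of i.i.d. vectors, with conditions that are both necessary and sufficient.

For the relative entropy the target is arbitrary, subject to convergence in total variation and a finiteness condition (Theorem 2.1). For $\mathcal J$, assuming finite Fisher information, we treat stable targets with regular power tails (Theorem 2.4) and the Gaussian (Corollary 3.1). For these stable targets the constants in the inequalities of [16] cannot be bounded uniformly in $q$. We show that their conclusion nevertheless holds along normalized sums.

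## 2. Results

Let $p,q$ be probability densities on $\mathbb R^d$ with $q\ll p$. We write $p_n,q_n$ for their $n$-fold convolutions ($p_0=q_0$ is the Dirac mass), and
$$e_n=q_n-p_n,\qquad D(q\|p)=\int q\log\frac qp,\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .$$
We set $\mathcal J(p,q)=\infty$ unless $q$ is weakly differentiable. Constants $c,C$ may depend on the data, including $d$, but never on $n$.

**Definition 2.1.** A *rate* is a positive sequence $\varepsilon_n$, nonincreasing to $0$, with $\inf_n\varepsilon_{2n}/\varepsilon_n>0$.

**Definition 2.2.** The *contamination score* is
$$s_n=\frac{\ell_n}{p_n},\qquad \ell_n=n\,(q-p)*p_{n-1}.$$

**Remark 2.1.** This is the score at $\theta=0$ of the family $((1-\theta)p+\theta q)^{*n}$. It involves one copy of $q$, whereas $q_n$ involves $n$.

We measure $s_n$ with the even convex functions
$$\psi_1(u)=|u|\log(1+|u|),\qquad \psi_2(u)=\frac{u^2}{1+|u|}.$$
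Both satisfy $\psi(u)\le u^2$ and
$$\psi(\lambda u)\le\max(1,\lambda^2)\,\psi(u),\qquad \psi(uv)\le|u|\psi(v)+|v|\psi(u).\tag{2.1}$$
The last inequality says that $f(u)=\psi(u)/|u|$ obeys $f(uv)\le f(u)+f(v)$. For $\psi_1$ this is clear. For $\psi_2$ it follows from monotonicity if $\min(|u|,|v|)\le1$, and from $f(u)+f(v)\ge1$ otherwise.

Also put $\Psi(u)=(1+u)\log(1+u)-u$ for $u>-1$, and $\Psi(u)=1$ for $u\le-1$. Then
$$\Psi(u)\asymp\psi_1(u),\qquad(\sqrt{1+u}-1)^2\asymp\psi_2(u)\qquad(u\ge-1).\tag{2.2}$$

For a sequence $u_n\ge0$, let $u_n^*=\max\{u_k:\ n/5\le k\le4n/5\}$.

**Lemma 2.1.** *Let $\varepsilon_n$ be a rate or the constant sequence $1$. If $u_n$ is finite for large $n$ and $u_n\le C\varepsilon_n+o(1)\,u_n^*$, then $u_n=O(\varepsilon_n)$.*

*Proof.* We have $\varepsilon_n^*\le C\varepsilon_n$. Hence $v_n=u_n/\varepsilon_n$ satisfies $v_n\le C+\frac12v_n^*$ for large $n$, and is bounded by induction. ∎

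We allow two choices of weights. The first is $w_n\equiv1$. The second is $w_n(x)=1+|x|^2/n$, and is used only in the *Gaussian setting*, where $p=\phi$ is the standard Gaussian density and $q$ has mean zero and identity covariance. In both cases
$$w_{m+k}(x+y)\le\min\{w_m(x)w_k(y),\ w_m(x)+w_k(y)\},\qquad\int w_n^2p_n+\int w_nq_n\le C .$$
Put
$$h_n=\int(\sqrt{q_n}-\sqrt{p_n})^2\,w_n .$$

Our first main result makes no assumption on the target.

**Theorem 2.1 (Linearization).** *Let $q\ll p$ satisfy $\|q_n-p_n\|_1\to0$, and let $\varepsilon_n$ be a rate.*

1. *For either choice of weights, $h_n=O(\varepsilon_n)$ if and only if $\int\psi_2(s_n)w_np_n=O(\varepsilon_n)$.*
2. *Suppose that $D(q_j*p_{n-j}\|p_n)<\infty$ for all large $n$ and all $j\le n$, as is the case if $D(q\|p)<\infty$. Then $D(q_n\|p_n)=O(\varepsilon_n)$ if and only if $\int\psi_1(s_n)p_n=O(\varepsilon_n)$. When these hold,*
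$$D(q_n\|p_n)=\int\Psi(s_n)\,p_n+o(\varepsilon_n).\tag{2.3}$$

*Proof.* Take $\psi=\psi_2$ for (1), and $\psi=\psi_1$, $w_n\equiv1$ for (2). For a function $a$ vanishing where $p_n$ does, set
$$N_n(a)=\int\psi(a/p_n)\,w_np_n,\qquad\|a\|_{(n)}=\int|a|\,w_n .$$
The functional $N_n$ is convex, and $N_n(a+b)\le2N_n(a)+2N_n(b)$ by (2.1).

If $Z\sim p_m$ and $Z'\sim p_k$ are independent, then
$$\frac{a*b}{p_{m+k}}(Z+Z')=\mathrm E\Big[\frac a{p_m}(Z)\,\frac b{p_k}(Z')\ \Big|\ Z+Z'\Big].$$
Jensen's inequality and (2.1) therefore give
$$N_{m+k}(a*b)\le\|a\|_{(m)}N_k(b)+\|b\|_{(k)}N_m(a).\tag{2.4}$$
We also have $\|a*b\|_{(m+k)}\le\|a\|_{(m)}\|b\|_{(k)}$.

*Step 1: the remainder is quadratic.* Put $e_{j,n}=q_j*p_{n-j}-p_n$ and $\mathcal A_n=\{\ell_n,e_{0,n},\dots,e_{n,n}\}$. Let $n\ge20$ and $m=\lfloor n/4\rfloor$. For $j\le\lceil n/2\rceil$, telescoping gives
$$e_{j,n}=\sum_{i=0}^{j-1}(q-p)*q_i*p_{n-1-i}=\frac jn\,\ell_n+\frac1m\sum_{i=0}^{j-1}\ell_m*e_{i,n-m}.$$
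For arbitrary $j\le n$, let $n'=\lfloor n/2\rfloor$ and $n''=n-n'$, and write $j=j'+j''$ with $0\le j'\le n'$ and $0\le j''\le n''$. Then
$$e_{j,n}=e_{j',n}+e_{j'',n}+e_{j',n'}*e_{j'',n''}.$$
Consequently $e_{j,n}-\frac jn\ell_n$ is a linear combination of convolutions
$$a*e_{i,n-k},\qquad a\in\mathcal A_k,\quad n/5\le k\le4n/5,\tag{2.5}$$
with nonnegative coefficients whose sum is at most $6$.

*Step 2: the factors are small in $L^1$.* We have
$$\|e_{j,n}\|_1\le\min\{\|e_j\|_1,\ \|e_{n-j}\|_1+\|e_n\|_1\},$$
which tends to $0$ uniformly in $j$. Moreover $\int e_{j,n}w_n=0$, and the negative part of $e_{j,n}$ is at most $p_n$. Hence
$$\|e_{j,n}\|_{(n)}=2\int(e_{j,n})_-w_n\le C\|e_{j,n}\|_1^{1/2}\to0$$
uniformly in $j$. Step 1 with $j=n$ now shows that $u_n=\|\ell_n\|_{(n)}$ satisfies $u_n\le o(1)+o(1)u_n^*$. By Lemma 2.1 this sequence is bounded, and therefore it tends to $0$.

*Step 3: conclusion.* Let $\Gamma_n=\max_{a\in\mathcal A_n}N_n(a)$. It is finite for large $n$: in case (1) because $\psi_2(u)\le|u|$, and in case (2) by the hypothesis, (2.2) and $\ell_n=ne_{1,n}$. Applying (2.4) to the terms (2.5), we obtain
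$$\max_{j\le n}N_n\Big(e_{j,n}-\frac jn\ell_n\Big)\le o(1)\,\Gamma_n^*.\tag{2.6}$$
It follows that
$$\Gamma_n\le C\min\{N_n(e_n),N_n(\ell_n)\}+o(1)\,\Gamma_n^*.$$
By Lemma 2.1, if one of $N_n(e_n)$ and $N_n(\ell_n)$ is $O(\varepsilon_n)$, then so is $\Gamma_n$, and hence so is the other. In view of (2.2), this proves both equivalences.

In that event (2.6) also gives $N_n(e_n-\ell_n)=o(\varepsilon_n)$. For every $\eta>0$ there is $C_\eta$ such that, for all real $u,v$,
$$|\Psi(u+v)-\Psi(u)|\le\eta\,\psi_1(u)+C_\eta\,\psi_1(v).$$
Indeed, if $|v|\le\kappa|u|$ with $\kappa=\kappa(\eta)$ small, the first term suffices, by the behaviour of $\Psi$ at $0$ and $\pm\infty$ and its uniform continuity on compact sets. Otherwise the second term suffices, because $0\le\Psi\le C\psi_1$. Take $u=s_n$ and $v=(e_n-\ell_n)/p_n$, integrate against $p_n$, and let $n\to\infty$ and then $\eta\to0$. This proves (2.3). ∎

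The telescoping and halving in Step 1 belong to Bergström's composition method [3]; see also Rachev and Yukich [17] for total variation. Describing a rate by a leading term that is linear in the law of one summand is Hall's approach to the uniform metric [12, 13]. The last estimate is of Brezis–Lieb type [9]. What brings information distances within reach of these ideas is (2.4), in which only the $L^1$ norm has to be small.

We now turn to $\mathcal J$ and to stable targets. If $p$ is a stable density of index $\alpha\in(0,2]$, there are vectors $c_n$ such that
$$p_n(x)=n^{-d/\alpha}p\big(n^{-1/\alpha}(x-c_n)\big).$$
Let $X_i\sim q$ be independent, let $\bar q_n$ be the density of $n^{-1/\alpha}(X_1+\dots+X_n-c_n)$, and put
$$D_n=D(\bar q_n\|p)=D(q_n\|p_n),\qquad\mathcal J_n=\mathcal J(p,\bar q_n).$$

**Definition 2.3.** We say that $q$ is *attracted* to $p$ if $\bar q_n\to p$ weakly. We say that $q$ satisfies *condition (F)* if $\int|\nabla q_{n_0}|^2/q_{n_0}<\infty$ for some $n_0$. A stable density of index $\alpha<2$ is called *heavy-tailed* if it is positive and
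$$|x|^{d+\alpha}p(x)-\sigma(x/|x|)\to0\qquad(|x|\to\infty)$$
for some continuous positive function $\sigma$ on the unit sphere.

**Example 2.1.**

1. On the line, every stable law with $\alpha<2$ that is not totally skewed is heavy-tailed [15, Ch. 2].
2. Rotationally invariant stable laws with $\alpha<2$ are heavy-tailed in every dimension [4].
3. For heavy-tailed $p$, neither $\int|p-q|$ nor $\sup|p-q|$ is bounded by $\kappa\sqrt{\mathcal J(p,q)}$ with $\kappa$ independent of $q$. Take $q$ proportional to $p(x)(1+\chi(x/t))$, where $0\le\chi\le1$ is smooth, vanishes for $|x|\le1$ and equals $1$ for $|x|\ge2$. As $t\to\infty$, both distances are at least $ct^{-\alpha}$, while $\sqrt{\mathcal J(p,q)}=O(t^{-1-\alpha/2})$.

The first two statements of the next lemma are classical local limit theorems; see [15, Ch. 4] for the method.

**Lemma 2.2.** *Let $p$ be a stable density.*

1. *If $q$ is attracted to $p$, then $\|\bar q_n-p\|_1\to0$.*
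2. *If (F) holds as well, then $\bar q_n\to p$ and $\nabla\bar q_n\to\nabla p$ uniformly.*
3. *If $p$ is heavy-tailed, then $|\nabla^jp|\le C_j\,p$ for every $j$.*

*Proof.* The convergence $|\hat q(n^{-1/\alpha}\xi)|^n\to|\hat p(\xi)|$ is uniform on $1\le|\xi|\le2$. It follows that $|\hat q(\xi)|\le e^{-c|\xi|^\alpha}$ on some ball $|\xi|\le\eta$. Outside this ball, $\sup|\hat q|<1$. Under (F) we also have $|\hat q(\xi)|^{n_0}\le C/|\xi|$. Thus $\int(1+|\xi|)|\hat{\bar q}_n-\hat p|\to0$, which gives (2).

For (1), let $a=\min(q,1)$ and $b=q-a$. Remove from $q_n$ the terms $b^{*n}+na*b^{*(n-1)}$, whose mass is exponentially small. The Fourier transform of what remains is bounded by $n^2|\hat a|^2(|\hat a|+\|b\|_1)^{n-2}$, and the integral of this bound over $|\xi|>\eta$ is exponentially small. After rescaling, the remaining part therefore converges uniformly to $p$. Scheffé's lemma concludes.

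For (3), write $p=a*\nu$, where $\nu$ is a probability measure and $a$ is the infinitely divisible factor whose Lévy measure is that of $p$ restricted to the unit ball. Then $\log\hat a$ is smooth with polynomially bounded derivatives, and $|\hat a|\le C|\hat p|$. So $a$ is a Schwartz function. Since $p\asymp(1+|x|)^{-d-\alpha}$, we have $|\nabla^ja|\le Cp$, $p\le Cp*a$ and $p*p\le Cp$. Hence $|\nabla^jp|\le Cp*\nu\le Cp*a*\nu\le Cp$. ∎

Our second main result goes in the direction opposite to the inequalities of [16], and loses nothing in the rate.

**Theorem 2.2 (From Hellinger distance to Fisher information).** *Suppose either that $p$ is a positive stable density with $\nabla p/p$ bounded and $w_n\equiv1$, or that we are in the Gaussian setting with $w_n=1+|x|^2/n$. If $q$ satisfies (F) and $h_n=O(\varepsilon_n)$ for a rate $\varepsilon_n$, then $\mathcal J_n=O(\varepsilon_n)$.*

*Proof.* Since $h_n\to0$, the density $q$ is attracted to $p$. Fisher information decreases under convolution, so $\mathcal J_n<\infty$ for $n\ge n_0$.

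Let $n$ be large, $m=\lfloor n/2\rfloor$, $k=n-m$, $b=n^{1/\alpha}$ and $h=h_m+h_k+h_n\le1$. For $i\in\{m,k,n\}$ put
$$\rho_i=b\,\frac{\nabla p_i}{p_i},\qquad r_i=b\,\frac{\nabla q_i}{q_i}-\rho_i .$$
Then $|\rho_i|^2\le Cw_i$ and $\int|r_i|^2q_i\asymp\mathcal J_i$. Split $e_i=e_i'+e_i''$, where $e_i'=e_i\,\mathbb I_{\{q_i\le2p_i\}}$. By the definition of $h_i$,
$$\int\frac{(e_i')^2}{p_i}\,w_i+\int_{\{q_i>2p_i\}}q_iw_i\le Ch.\tag{2.7}$$

*Step 1: a decomposition of $r_nq_n$.* Say that a vector field $u$ has *size* $A$ if $u=u'+u''$ with
$$\int\frac{|u'|^2}{p_n}+\int|u''|\sqrt{w_n}\le A.$$
We shall use the elementary bounds
$$\int\frac{|f*g|^2}{p_n}\le\int\frac{|f|^2}{p_m}\int\frac{|g|^2}{p_k},\qquad\int|f*g|\sqrt{w_n}\le\int|f|\sqrt{w_m}\int|g|\sqrt{w_k}.\tag{2.8}$$

We have $r_nq_n=b\nabla e_n-\rho_ne_n$ and $e_n=e_m*p_k+p_m*e_k+e_m*e_k$. With $v=b\nabla e_m=r_mq_m+\rho_me_m$, this gives
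$$r_nq_n=e_m*(\rho_kp_k)+(\rho_mp_m)*e_k-\rho_ne_n+v*e_k .$$
By (2.7) and (2.8), each of the first three terms has size $Ch$.

For the last term, split $v=v'+v''$ with $v'=v\,\mathbb I_{\{q_m\le2p_m\}}$. From (2.7) and the Cauchy–Schwarz inequality,
$$\int\frac{|v'|^2}{p_m}+\int|v''|\sqrt{w_m}\le C(\mathcal J_m+h),$$
$$\int|v'|\sqrt{w_m}\le C\sqrt{\mathcal J_m+h},\qquad\int|e_k|\sqrt{w_k}\le C\sqrt h .$$
Apply the first bound in (2.8) to $v'*e_k'$, and the second to $v'*e_k''$ and $v''*e_k$. Altogether, $r_nq_n=u'+u''$ has size
$$A=C\big(h+\sqrt h\,\mathcal J_m\big).$$

Let $B=\{q_n<p_n/2\}\cup\{|u''|>\sqrt{w_n}\,p_n\}$. Outside $B$ we have $|r_n|^2q_n\le4|u'|^2/p_n+4|u''|\sqrt{w_n}$. Therefore
$$\int_{B^c}|r_n|^2q_n\le4A,\qquad\int_Bw_np_n\le Ch+A.\tag{2.9}$$

*Step 2: the exceptional set.* Fix $R\ge1$. Choose a smooth $\theta$ with $0\le\theta\le1$ and $b|\nabla\theta|\le2$, equal to $1$ on $\{|y-c_k|\le Rb\}$ and to $0$ on $\{|y-c_k|\ge2Rb\}$. By Lemma 2.2(2), $|r_k|\le1$ on the support of $\theta$ once $n\ge n(R)$. We have
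$$\nabla q_n=q_m*\nabla(\theta q_k)+\nabla q_m*((1-\theta)q_k).$$
For independent $X\sim q_m$ and $Y\sim q_k$, with $S=X+Y$, this reads
$$r_n(S)=\mathrm E\big[\theta(Y)(r_k+\rho_k)(Y)+b\nabla\theta(Y)+(1-\theta(Y))(r_m+\rho_m)(X)-\rho_n(S)\ \big|\ S\big].$$
Put $W(x,y)=w_m(x)+w_k(y)$. Jensen's inequality and independence yield
$$\int_B|r_n|^2q_n\le C\,\mathrm E[W(X,Y)\,\mathbb I_B(S)]+C\,\mathrm P(\theta(Y)<1)\,\mathcal J_m,\tag{2.10}$$
with $C$ independent of $R$.

Next,
$$q_m\otimes q_k\le2\,p_m\otimes p_k+4(\sqrt{q_m}-\sqrt{p_m})^2\otimes q_k+4\,p_m\otimes(\sqrt{q_k}-\sqrt{p_k})^2 .$$
The last two terms integrate against $W$ to at most $Ch$. Under $p_m\otimes p_k$, the conditional mean of $W$ given $x+y=z$ is at most $Cw_n(z)$; in the Gaussian setting it equals $2+d+|z|^2/n$. Thus
$$\mathrm E[W(X,Y)\,\mathbb I_B(S)]\le Ch+C\int_Bw_np_n .$$

Combining this with (2.9) and (2.10), we get
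$$\mathcal J_n\le Ch+C\big(\sqrt h+\mathrm P(\theta(Y)<1)\big)\mathcal J_m .$$
Let $R\to\infty$ slowly with $n$. By tightness, $\mathcal J_n\le C\varepsilon_n+o(1)\mathcal J_m$, and Lemma 2.1 applies. ∎

For heavy-tailed targets a converse cannot rest on $\mathcal J(p,q)$ alone, by Example 2.1(3). However, the perturbations that $\mathcal J$ fails to see lie far in the tails, and convolution doubles them.

**Theorem 2.3 (An information inequality for heavy tails).** *Let $p$ be a heavy-tailed stable density. There are $h_0,C>0$, depending only on $p$, such that every density $q$ with $H^2(p,q)\le h_0$ satisfies*
$$H^2(p,q)\le\tfrac23\,H^2(p*p,\,q*q)+C\,\mathcal J(p,q).$$

*Proof.* Write $h=H^2(p,q)$ and assume $\mathcal J=\mathcal J(p,q)<\infty$. With $g=\sqrt{q/p}$,
$$\int(g-1)^2p=h,\qquad\int(g-1)p=-\frac h2,\qquad4\int|\nabla g|^2p=\mathcal J .$$
Let $K=\{|x|\le R\}$, with $R$ so large that $\tau=\int_{K^c}p$ is small. Constants depending on $R$ are denoted by $C_R$. Put
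$$A=2(p\,\mathbb I_K)*p,\qquad B=(p\,\mathbb I_{K^c})*(p\,\mathbb I_{K^c}).$$
Then $p*p=A+B$ on $\{|x|>2R\}$, and $B(x)\le2\tau\sup_{|y|\ge|x|/2}p(y)\le C\tau p(x)$. Since $p$ is heavy-tailed, $A/p\to2(1-\tau)$ at infinity. Choose $R'>2R$ such that $A\ge(2-3\tau)p$ on $U=\{|x|>R'\}$.

We have $|\int_{U^c}(g-1)p|\le h/2+\sqrt{\tau h}$. The Poincaré inequality on the ball $U^c$ therefore gives
$$\int_{U^c}(g-1)^2p\le E:=C_R\,\mathcal J+C(\tau+h)h.\tag{2.11}$$

On $U$ we compare $q*q$ with $\tilde q=g^2A+B$. The reverse triangle inequality in $L^2$, applied inside the convolution integrals, yields
$$\begin{aligned}\int_U(\sqrt{q*q}-\sqrt{\tilde q})^2\le\ &2\iint_{y\in K}\big(g(y)g(z)-g(y+z)\big)^2p(y)p(z)\,dy\,dz\\&+\iint_{y,z\notin K}\big(g(y)g(z)-1\big)^2p(y)p(z)\,dy\,dz .\end{aligned}$$
The first square is at most $2(g(y)-1)^2g(z)^2+2(g(z)-g(y+z))^2$. For $y\in K$ and $0\le t\le1$ we have $p(z)\le C_R\,p(z+ty)$. Integrating $\nabla g$ along segments thus gives $\int(g(z)-g(y+z))^2p(z)\,dz\le C_R\mathcal J$. The second double integral is at most $2h\int_{K^c}(p+q)\le C(\tau+h)h$. After enlarging the constants in $E$, we obtain
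$$\int_U(\sqrt{q*q}-\sqrt{\tilde q})^2\le E.\tag{2.12}$$

On the other hand, on $U$,
$$(\sqrt{\tilde q}-\sqrt{p*p})^2\ge\frac{(g^2-1)^2A^2}{\big((g+1)\sqrt A+2\sqrt B\big)^2}\ge(2-C\sqrt\tau)(g-1)^2p .$$
Use (2.11), (2.12) and $(x+y)^2\le\frac98x^2+9y^2$ to deduce
$$(2-C\sqrt\tau)(h-E)\le\tfrac98H^2(p*p,q*q)+9E.$$
For $\tau$ and $h_0$ small enough, this implies $\frac{27}{16}h\le\frac98H^2(p*p,q*q)+C_R\mathcal J$, which is the claim. ∎

The three theorems combine as follows.

**Theorem 2.4 (Rates in generalized Fisher information).** *Let $p$ be a heavy-tailed stable density, and let $q$ be attracted to $p$ and satisfy (F). For every rate $\varepsilon_n$ the following are equivalent:*

1. $\mathcal J(p,\bar q_n)=O(\varepsilon_n)$;
2. $H^2(p,\bar q_n)=O(\varepsilon_n)$;
3. $\displaystyle\int\frac{s_n^2}{1+|s_n|}\,p_n=O(\varepsilon_n)$.

*Each of them implies*
$$\int|\bar q_n-p|+\sup|\bar q_n-p|=O(\sqrt{\varepsilon_n}).$$

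*Proof.* Take $w_n\equiv1$, so that $h_n=H^2(p,\bar q_n)$. By Lemma 2.2(1), $h_n\to0$, and Theorem 2.1 shows that (2) and (3) are equivalent. Lemma 2.2(3) and Theorem 2.2 show that (2) implies (1).

For large $n$, Theorem 2.3 applied to $\bar q_n$ gives $h_n\le\frac23h_{2n}+C\mathcal J_n$. By iteration,
$$h_n\le C\sum_{j\ge0}(2/3)^j\,\mathcal J_{2^jn}.$$
Since $\varepsilon_n$ is nonincreasing, (1) implies (2).

Finally, $\|e_n\|_1\le2\sqrt{h_n}$. The uniform bound follows from $e_n=e_m*q_{n-m}+p_m*e_{n-m}$ with $m=\lfloor n/2\rfloor$, because $q_{n-m}$ and $p_m$ are bounded by $Cn^{-d/\alpha}$ for large $n$. ∎

Bobkov, Chistyakov and Götze proved convergence, without rates, to non-extremal stable laws on the line, in entropy [6] and in Fisher information [8]. Entropy bounds based on a fractional Fisher information are given by Toscani [19] and, in several dimensions, in [20]. To our knowledge, no necessary and sufficient condition for a rate was available. By Lemma 2.2(1), the entropic criterion of Theorem 2.1 applies to every stable density $p$, in any dimension and with any spectral measure, whenever $q$ is attracted to $p$ and $D(q\|p)<\infty$.

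**Remark 2.2.** Our criteria for $\mathcal J$ do not cover totally skewed stable laws, or normalizations other than $n^{1/\alpha}$. For a positive stable density with bounded score that is not heavy-tailed, our proofs give (2)⇔(3)⇒(1) in Theorem 2.4, but not the remaining implication.

## 3. Application

Because $s_n$ is linear in $q-p$, the criteria can be checked by direct computation. For the Gaussian target they reduce to a condition on tails and moments.

**Corollary 3.1 (Gaussian target).** *Let $X$ have a density $q$ on $\mathbb R^d$, with mean zero and identity covariance. Let $p=\phi$ and $\beta>0$, and consider the following condition.*

> $(\mathrm G_\beta)$ *As $t\to\infty$, $\mathrm P(|X|>t)=O\big(t^{-2-2\beta}(\log t)^\beta\big)$, and all mixed moments of $X$ of order less than $\beta+2$ agree with those of $\phi$.*

*Then:*

1. *$D_n=O(n^{-\beta})$ if and only if $D_n<\infty$ for some $n$ and $(\mathrm G_\beta)$ holds.*
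2. *$\mathcal J_n=O(n^{-\beta})$ if and only if $\mathcal J_n<\infty$ for some $n$ and $(\mathrm G_\beta)$ holds.*

*Proof of sufficiency.* Let $\delta=q-\phi$, $m=n-1$ and $\mathcal E_z(x)=e^{x\cdot z-|z|^2/2}$. Then
$$L(x):=\frac{\ell_n}{p_m}(\sqrt m\,x)=n\int\mathcal E_{y/\sqrt m}(x)\,\delta(y)\,dy .$$
We claim that
$$\int\psi_1(L)\,\phi+\int\psi_2(L)(1+|x|^2)\,\phi=O(n^{-\beta}).\tag{3.1}$$
Put $T^2=\frac\beta4m\log m$. Split $L=L_1+L_2+L_3$ according to whether $|y|\le\sqrt m$, $\sqrt m<|y|\le T$ or $|y|>T$. The measure $|\delta|$ satisfies the tail bound in $(\mathrm G_\beta)$, so $M=\int|y|^{2+\beta}|\delta|$ is finite.

Let $K$ be the largest integer below $\beta+2$. For $|z|\le1$, the Taylor expansion of $z\mapsto\mathcal E_z\in L^4(\phi)$ to order $K$ has remainder $O(|z|^{K+1})$. For multi-indices $|\nu|\le K$ we have $\int y^\nu\delta=0$, whence
$$\Big|\int_{|y|\le\sqrt m}\Big(\frac y{\sqrt m}\Big)^{\nu}\delta\Big|=\Big|\int_{|y|>\sqrt m}\Big(\frac y{\sqrt m}\Big)^{\nu}\delta\Big|\le Mm^{-1-\beta/2}.$$
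The integrated remainder obeys the same bound up to a constant, because $K+1\ge\beta+2$. Thus $\|L_1\|_{L^4(\phi)}=O(n^{-\beta/2})$.

Since $\|\mathcal E_z\|_{L^4(\phi)}=e^{3|z|^2/2}$, we also have
$$\|L_2\|_{L^4(\phi)}\le Cn\,m^{3\beta/8}\,m^{-1-\beta}(\log m)^\beta=O(n^{-\beta/2}).$$
As $\psi_i(u)\le u^2$, the function $L_1+L_2$ satisfies (3.1).

For large $n$, the measure $\pi(dy)=n|\delta(y)|\,\mathbb I_{\{|y|>T\}}\,dy$ has mass at most $1$. Convexity then gives $\psi_i(L_3)\le\int\psi_i(\mathcal E_{y/\sqrt m})\,\pi(dy)$. Since $\mathcal E_z\phi=\phi(\cdot-z)$, both $\int\psi_1(\mathcal E_z)\phi$ and $\int\psi_2(\mathcal E_z)(1+|x|^2)\phi$ are at most $C(1+|z|^2)$. So $L_3$ contributes at most
$$C\int_{|y|>T}|y|^2|\delta|\le CT^{-2\beta}(\log T)^\beta=O(n^{-\beta}),$$
and (3.1) follows.

We have $p_m\le Cp_n$ and $w_n\le w_m$, and $t\mapsto t\psi_i(a/t)$ is nonincreasing. Hence (3.1) verifies both criteria of Theorem 2.1, the first with $w_n=1+|x|^2/n$. The hypothesis $\|e_n\|_1\to0$ holds by Lemma 2.2(1).

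For $j<n$, the density $q_j*p_{n-j}$ is bounded and has finite variance, so its relative entropy is finite. If $D_n$ is finite for one $n$, it is finite for all larger $n$, because convolution increases differential entropy. This proves sufficiency in (1). For (2), finiteness of some $\mathcal J_n$ is condition (F), and Theorem 2.2 applies. ∎

*Proof of necessity.* The Gaussian logarithmic Sobolev inequality [11] states that $D_n\le\frac12\mathcal J_n$. It is therefore enough to start from $D_n=O(n^{-\beta})$.

Choose $a$ so that $V=\{|x|>a\sqrt{\log n}\}$ satisfies $\int_V\phi\le n^{-2\beta-2}$ for large $n$. Apply the entropy inequality $\int f\bar q_n\le D_n+\log\int e^f\phi$ to $f=(\beta+1)(\log n)\,\mathbb I_V$. With $t_n=a\sqrt{n\log n}$, it yields
$$\mathrm P(|X_1+\dots+X_n|>t_n)\le\frac{Cn^{-\beta}}{\log n}.$$
The left-hand side is at least
$$n\,\mathrm P(|X_1|>2t_n)\ \mathrm P\Big(|X_2+\dots+X_n|\le t_n,\ \max_{i\ge2}|X_i|\le2t_n\Big),$$
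and the last factor tends to $1$ by Chebyshev's inequality. Hence $\mathrm P(|X|>2t_n)\le Cn^{-1-\beta}/\log n$. By monotonicity, this is the tail bound in $(\mathrm G_\beta)$.

In particular, all moments of order less than $\beta+2$ exist. Suppose the first mismatch with $\phi$ occurs at an order $k<\beta+2$. Expanding $\log\hat q$ at the origin, we find a fixed $\xi$ with $|\hat{\bar q}_n(\xi)-\hat\phi(\xi)|\ge cn^{-(k-2)/2}$ for large $n$. Pinsker's inequality bounds this difference by $\sqrt{2D_n}=O(n^{-\beta/2})$, a contradiction. ∎

Convergence of $D_n$ is Barron's theorem [2]. Convergence of $\mathcal J_n$ is due to Johnson and Barron [10], and the rate $O(1/n)$ was obtained in [10] and [1] under a Poincaré inequality. On the line, Bobkov, Chistyakov and Götze [5, 7] replaced that assumption by a finite fourth moment. They also gave expansions under higher moments, and examples showing that their bounds under lower moments are sharp up to logarithmic factors. The scale $\sqrt{n\log n}$ already appears in their analysis.

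Corollary 3.1 locates the boundary exactly, as Ibragimov's theorem [14] does for the Kolmogorov distance. For $\beta=1$ the moment conditions are automatic and the criterion is $\mathrm P(|X|>t)=O(t^{-4}\log t)$. A finite fourth moment is therefore not necessary.

For heavy-tailed targets there is a simple sufficient test.

**Corollary 3.2 (A tail test).** *Let $p$ be a heavy-tailed stable density, $\beta>0$, $\gamma=\alpha(1+\beta/2)$ and $\psi\in\{\psi_1,\psi_2\}$. Suppose that, as $t\to\infty$,*
$$\int_{|y|>t}\psi\Big(\frac qp-1\Big)p=O\big(t^{-\alpha(1+\beta)}\big),\qquad\int_{|y|\le t}y^\nu(q-p)=O\big(t^{|\nu|-\gamma}\big)\quad\text{for all }|\nu|\le\gamma .$$
*Then $q$ is attracted to $p$ and $\int\psi(s_n)p_n=O(n^{-\beta})$. Consequently:*

1. *if $\psi=\psi_1$ and $D(q\|p)<\infty$, then $D_n=O(n^{-\beta})$;*
2. *if $\psi=\psi_2$ and (F) holds, then $\mathcal J_n=O(n^{-\beta})$.*

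*Proof.* Since $|u|\le C(\sqrt{\psi(u)}+\psi(u))$, the Cauchy–Schwarz inequality gives $\int_{|y|>t}|q-p|=O(t^{-\gamma})$. With $K=\lfloor\gamma\rfloor$, it follows that
$$\int_{|y|\le t}|y|^{K+1}|q-p|=O(t^{K+1-\gamma}).$$

Let $b=n^{1/\alpha}$. By Lemma 2.2(3), $|\nabla^jp_{n-1}(x-y)|\le C_jb^{-j}p_n(x)$ for $|y|\le b$. In
$$s_n(x)=\frac n{p_n(x)}\int p_{n-1}(x-y)\,(q-p)(y)\,dy,$$
a Taylor expansion to order $K$ shows that the region $|y|\le b$ contributes $O(nb^{-\gamma})=O(n^{-\beta/2})$, uniformly in $x$.

The remaining part is $\int(q/p-1)\,d\kappa_x$, where
$$\kappa_x(dy)=\frac{n\,p(y)\,p_{n-1}(x-y)}{p_n(x)}\,\mathbb I_{\{|y|>b\}}\,dy .$$
These measures have uniformly bounded mass, because $np(y)\le Cb^{-d}p(y/b)$ for $|y|>b$ and $p\asymp(1+|x|)^{-d-\alpha}$. By Jensen's inequality and (2.1), this part contributes at most
$$Cn\int_{|y|>b}\psi(q/p-1)\,p=O(n^{-\beta})$$
to $\int\psi(s_n)p_n$.

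In particular $\|\ell_n\|_1\to0$. Hence $n(\hat q-\hat p)(\xi/b)\to0$ for each $\xi$, and $q$ is attracted to $p$. Theorems 2.1 and 2.4 complete the proof. ∎

Our last example shows that the test can give the exact order.

**Corollary 3.3 (Pareto summands).** *Let $q(x)=\frac\alpha2|x|^{-1-\alpha}\,\mathbb I_{\{|x|>1\}}$ on the line, with $0<\alpha<2$, and let $p$ be the limiting symmetric stable density. Then, for large $n$,*
$$D_n\asymp\mathcal J_n\asymp n^{-\beta},\qquad\beta=\min\{2,\ 4/\alpha-2\}.$$

*Proof.* Here $\hat p(\xi)=e^{-a|\xi|^\alpha}$, where $a=\alpha\int_0^\infty(1-\cos x)x^{-1-\alpha}dx$. The classical expansion of stable densities [15, Ch. 2] gives $q-p=O(|x|^{-1-2\alpha})$ at infinity, and $q-p=O(x^{-4})$ if $\alpha=1$. Together with symmetry, this verifies the hypotheses of Corollary 3.2 for both choices of $\psi$, with $\gamma=\min(2\alpha,2)$.

The ratio $q/p$ is bounded, so $D(q\|p)<\infty$. Condition (F) holds because a convolution of three densities of bounded variation has finite Fisher information [7, Prop. 4.1]. This proves the upper bounds, and also $h_n=H^2(p,\bar q_n)=O(n^{-\beta})$.

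For the lower bounds, note that
$$\hat q(\xi)=1-a|\xi|^\alpha+\frac{\alpha\,\xi^2}{2(2-\alpha)}+O(\xi^4).$$
Thus $\hat q-\hat p\sim a'|\xi|^\gamma$ at the origin, with $a'\ne0$; for $\alpha=1$, $a'=\frac12-\frac{\pi^2}8$. It follows that
$$\|e_n\|_1\ge|\hat{\bar q}_n(1)-\hat p(1)|\ge cn^{-\beta/2},$$
and Pinsker's inequality settles $D_n$.

For $\mathcal J_n$, apply (2.11) to $\bar q_n$ and use the Cauchy–Schwarz inequality on $U$ and $U^c$ separately. This gives
$$\|e_n\|_1^2\le C_R\,\mathcal J_n+C(\tau+h_n)h_n .$$
Since $h_n=O(n^{-\beta})$, the last term can be absorbed on the left by fixing $\tau$ small enough. ∎

## References

[1] S. Artstein, K. Ball, F. Barthe and A. Naor. On the rate of convergence in the entropic central limit theorem. *Probab. Theory Related Fields* 129 (2004).

[2] A. R. Barron. Entropy and the central limit theorem. *Ann. Probab.* 14 (1986).

[3] H. Bergström. On the central limit theorem. *Skand. Aktuarietidskr.* 27 (1944).

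[4] R. M. Blumenthal and R. K. Getoor. Some theorems on stable processes. *Trans. Amer. Math. Soc.* 95 (1960).

[5] S. G. Bobkov, G. P. Chistyakov and F. Götze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* 41 (2013).

[6] S. G. Bobkov, G. P. Chistyakov and F. Götze. Convergence to stable laws in relative entropy. *J. Theoret. Probab.* 26 (2013).

[7] S. G. Bobkov, G. P. Chistyakov and F. Götze. Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159 (2014); arXiv:1204.6650.

[8] S. G. Bobkov, G. P. Chistyakov and F. Götze. Fisher information and convergence to stable laws. *Bernoulli* 20 (2014).

[9] H. Brezis and E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.* 88 (1983).

[10] O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129 (2004).

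[11] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97 (1975).

[12] P. Hall. Two-sided bounds on the rate of convergence to a stable law. *Z. Wahrsch. Verw. Gebiete* 57 (1981).

[13] P. Hall. *Rates of Convergence in the Central Limit Theorem.* Pitman, 1982.

[14] I. A. Ibragimov. On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables. *Theory Probab. Appl.* 11 (1966).

[15] I. A. Ibragimov and Yu. V. Linnik. *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, 1971.

[16] C. Ley and Y. Swan. On a connection between Stein characterizations and Fisher information. arXiv:1111.2368 (2011).

[17] S. T. Rachev and J. E. Yukich. Rates for the CLT via new ideal metrics. *Ann. Probab.* 17 (1989).

[18] R. Shimizu. On Fisher's amount of information for location family. In *Statistical Distributions in Scientific Work*, vol. 3. Reidel, 1975.

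[19] G. Toscani. Entropy inequalities for stable densities and strengthened central limit theorems. *J. Stat. Phys.* 165 (2016).

[20] Entropy bounds for the multivariate stable central limit theorem. arXiv:2612.26019 (2026).
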